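# Lower Bounds and an Overlap Threshold for Energy-Minimizing Generalized Schwarz Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized Schwarz algorithms of Zhou, Zeng and Tang for obstacle problems minimize the energy over corrections that satisfy a Robin condition. We allow any linear condition on the same interface nodes, changed at every step, and study the error near a nondegenerate solution. Under a spectral gap condition, no choice has a smaller worst-case error, after any number of steps, than the classical algorithm with one more layer of elements. An example shows that the condition cannot be dropped. For the Laplacian on the unit square, with two symmetric subdomains, inactive obstacles and $h\le 1/100$, the best choice needs $\Theta(\delta^{-1}\log(1/\varepsilon))$ steps to reduce the error by $\varepsilon$ if the overlap satisfies $7h\le\delta\le 1/2$. It needs only $\Theta(h^{-1}+\log(1/\varepsilon))$ steps if $3h\le\delta\le 6h$.

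**Keywords**—Obstacle problems, Generalized Schwarz algorithms, Lower bounds, Products of projections.

## 1. INTRODUCTION

Lions [1] interpreted the Schwarz algorithm as a sequence of energy minimizations and applied it to variational inequalities. Geometric convergence rates for such problems were obtained later, see, e.g., [2,3].

For linear equations, Robin transmission conditions can be much faster than Dirichlet conditions [4,5]. Zhou, Zeng and Tang [6] brought this idea to obstacle problems by imposing the Robin condition as a constraint in each minimization. They proved convergence and reported large savings for suitable parameters, but gave no rate. Related algorithms are studied in [7].

For fixed subspaces, sharp rates are known [8,9], and Park [10] has characterized the contraction factor of one sweep for a class that includes obstacle problems. However, a lower bound for one sweep gives no lower bound for a product of different sweeps. For varying subspaces there is Gao's inequality [11]. With overlap $\delta$ it bounds the error after $n$ steps from below by $1-Cn\delta$, so it says nothing after $O(1/\delta)$ steps.

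We ask how much the algorithms of [6] can gain from the best sequence of interface conditions. Near a nondegenerate solution, we obtain the following answers.

- Under a spectral gap condition, the exact optimum for every $n$ is the classical algorithm on subdomains enlarged by one layer. This covers the multiplicative algorithm with two subdomains and the additive algorithm with any number.
- For the plane Laplacian with two fixed, uniformly overlapping subdomains, the gap condition holds on all fine meshes, provided the noncontact sets have a regular limit that is connected in each subdomain.
- On the unit square with inactive obstacles, the conclusion fails for overlaps from $3h$ to $6h$. Matrix-valued Robin parameters then give an asymptotic factor bounded away from one as $h\to0$. We find the optimal factor exactly, and the optimal number of steps up to a constant.

The lower bound uses an indefinite quadratic form, as in the cone condition for inertial manifolds [12]. The fast example moves the error to higher frequencies, an idea going back to Miller [13]. Bochi and Morris [14] showed that exchanging directions can bring the growth rate of matrix products down to a geometric mean. Our results do not concern the methods of [4,5], whose steps are not minimizations of the global energy.

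Section 2 describes the algorithms. Sections 3 and 4 contain the lower bounds, and Section 5 treats the square.

## 2. OBSTACLE PROBLEM AND ALGORITHM WITH VARIABLE INTERFACE CONDITIONS

Let $\Omega$ be a bounded interval or polygon, and let $a$ be a symmetric, continuous, coercive form on $H_0^1(\Omega)$. Norms and orthogonality of functions refer to $a$. Let $V^h\subset H^1_0(\Omega)$ be the linear finite element space, with interior nodes $\Omega_h$ and nodal basis $\{b_p\}$. Given $\phi\le\psi$ and $f\in L^2(\Omega)$, put $K^h=\{v\in V^h:\phi\le v\le\psi \text{ on }\Omega_h\}$. We seek $u_h\in K^h$ with
$$a(u_h,v-u_h)\ge(f,v-u_h),\qquad\forall v\in K^h. \tag{1}$$
Equivalently, $u_h$ minimizes $J(v)=\frac12a(v,v)-(f,v)$ over $K^h$.

Let open subdomains $\Omega_i$ cover $\Omega$, with no element crossing any $\partial\Omega_i$. Let $\Gamma_i$ be the set of nodes on $\partial\Omega_i\setminus\partial\Omega$. The *interface layer* $L_i$ consists of $\Gamma_i$ and the nodes of $\Omega_i$ that share an element with a node of $\Gamma_i$. Put
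$$U_i=\operatorname{span}\{b_p:p\in\Omega_i\setminus L_i\},\qquad V_i=\operatorname{span}\{b_p:p\in\Omega_i\cup L_i\}.$$
A subspace $W$ is *admissible* for $\Omega_i$ if $U_i\subset W\subset V_i$. Thus $W$ is defined by arbitrary homogeneous linear conditions on the values in $L_i$. For $u\in K^h$, let $\mathcal S(W,u)$ be the minimizer of $J$ over $K^h\cap(u+W)$. We first take two subdomains.

**Algorithm M.**

Step 1. Take $u^0\in K^h$ and set $n:=1$.

Step 2. Choose $W_n$ admissible for $\Omega_1$ if $n$ is odd, and for $\Omega_2$ if $n$ is even.

Step 3. Set $u^n=\mathcal S(W_n,u^{n-1})$, increase $n$ by one, and return to Step 2.

We call $(W_n)$ a *schedule*.

**REMARK 1.** Algorithm MGSA1 of [6] uses the admissible spaces
$$W=\Big\{w\in V_i:\ \theta w+(1-\theta)\frac{\partial w}{\partial n_i}=0\ \text{ on }\Gamma_i\Big\}, \tag{2}$$
where the derivative is a difference quotient on $L_i$ and $\theta=\theta_i\in(0,1]$ is fixed. The value $\theta=1$ gives the classical algorithm. The choice $W=V_i$ is the classical algorithm with one more layer of elements.

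We recall the overlap condition of [6].

**CONDITION A.** $L_1\cap L_2=\emptyset$.

The convergence theorem of [6] extends to all schedules.

**LEMMA 1.** *Under Condition A, $u^n\to u_h$ for every schedule and every $u^0\in K^h$.*

**PROOF.** Each $b_p$ lies in $U_1$ or $U_2$. Indeed, a node $p\in\Omega_1\cap L_1$ shares an element with a node of $\Gamma_1\subset\Omega_2$, so $p\in\overline\Omega_2\setminus L_2$. The same holds with the indices exchanged.

Optimality gives $J(u^{n-1})-J(u^n)\ge\frac12\|u^n-u^{n-1}\|^2$. Hence $(u^n)$ is bounded, and each limit point $u^*$ is a limit both of odd and of even iterates. Passing to the limit in the optimality conditions in the direction $b_p$, we get
$$[a(u^*,b_p)-(f,b_p)]\,[v(p)-u^*(p)]\ge0,\qquad v\in K^h,\ p\in\Omega_h.$$
Summation over $p$ gives (1), so $u^*=u_h$. ∎

Let $\mathcal C$ be the set of nodes where $u_h=\phi$ or $u_h=\psi$. From now on we assume that $u_h$ is *nondegenerate*, that is,
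$$r_p:=a(u_h,b_p)-(f,b_p)\ne0,\qquad \forall p\in\mathcal C.$$
This includes the case $\mathcal C=\emptyset$. Put $H=\{v\in V^h:v=0\text{ on }\mathcal C\}$. We write $W^\perp$ for the orthogonal complement of $W\cap H$ in $H$, and $Q(W)$ for the orthogonal projection of $H$ onto $W^\perp$.

**LEMMA 2.** *For each finite family of admissible spaces there is $\eta>0$ such that $u_h+e\in K^h$ and*
$$\mathcal S(W,u_h+e)=u_h+Q(W)e$$
*for all $W$ in the family and all $e\in H$ with $\|e\|\le\eta$. If no $L_i$ meets $\mathcal C$, one $\eta$ serves for all admissible spaces.*

**PROOF.** Put $e'=Q(W)e$. Since $\|e'\|\le\|e\|$, both $u_h+e$ and $u_h+e'$ lie in $K^h$ for small $\eta$. Let $w\in W$ satisfy $u_h+e'+w\in K^h$, and put $|w|_{\mathcal C}=\sum_{p\in\mathcal C}|w(p)|$.

By finite dimensionality, there is $w'\in W$ equal to $w$ on $\mathcal C$ with $\|w'\|\le C_W|w|_{\mathcal C}$. Since $w-w'\in W\cap H$, we have $a(e',w)=a(e',w')$. By (1), $r_p=0$ off $\mathcal C$ and $r_pw(p)\ge0$ on $\mathcal C$. Therefore
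$$a(u_h+e',w)-(f,w)\ge\sum_{p\in\mathcal C}(|r_p|-C_W\eta)\,|w(p)|\ge0$$
for small $\eta$. This is the optimality condition for $u_h+e'$. If $L_i\cap\mathcal C=\emptyset$, we may take $w'=\sum_{p\in\mathcal C}w(p)b_p\in U_i$, and $C_W$ does not depend on $W$. ∎

For small initial errors in $H$, the error operator of the first $n$ steps is thus
$$E_n=Q(W_n)\cdots Q(W_1).$$
In particular, the supremum of $\|u^n-u_h\|/\|u^0-u_h\|$ over all starting points is at least $\|E_n\|$. We study
$$\mathcal E_n=\inf_{\text{schedules}}\|E_n\|.$$

## 3. LOWER BOUND THEOREMS

Let $\rho=\|Q(V_2)Q(V_1)\|$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Q(U_2)Q(U_1)$. Our gap condition is the following.

**CONDITION G.** $\rho>0$ and $\sigma_1\sigma_2\le\rho^2$.

The next lemma is the main tool. In it, $P_X$ denotes the orthogonal projection onto $X$.

**LEMMA 3.** *Let $X_1,X_2$ be subspaces of a Euclidean space, and let $z_i\in X_i$ be unit vectors with $\langle z_1,z_2\rangle=\rho>0$. Assume that*
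$$B(x,y)=\rho\langle x,y\rangle-\langle x,z_2\rangle\langle z_1,y\rangle$$
*satisfies*
$$|B(x,y)|\le\rho^2\|x\|\,\|y\|,\qquad x\in X_1,\ y\in X_2. \tag{3}$$
*Let $Y_n$ be subspaces with $z_i\in Y_n\subset X_i$, where $i=1$ for odd $n$ and $i=2$ for even $n$. Then*
$$\|P_{Y_n}\cdots P_{Y_1}z_1\|\ge\rho^{n-1},\qquad n\ge1.$$
*Moreover, (3) holds whenever the two largest singular values of $P_{X_2}P_{X_1}$ have product at most $\rho^2$.*

**PROOF.** Define
$$q(x)=\frac2\rho\langle x,z_1\rangle\langle x,z_2\rangle-\|x\|^2.$$
Let $x\in X_1$ and $y=P_Yx$, where $z_2\in Y\subset X_2$. Put
$$s=\langle x,z_1\rangle,\quad t=\langle x,z_2\rangle=\langle y,z_2\rangle,\quad \xi=\|x-sz_1\|,\quad\zeta=\|y-tz_2\|.$$
Since $B(z_1,\cdot)=B(\cdot,z_2)=0$ and $\langle x,y\rangle=\|y\|^2$, inequality (3) gives
$$\rho\|y\|^2-t\langle y,z_1\rangle=B(x-sz_1,y-tz_2)\le\rho^2\xi\zeta.$$
Consequently,
$$q(y)\ge\|y\|^2-2\rho\xi\zeta=t^2+\zeta^2-2\rho\xi\zeta\ge t^2-\rho^2\xi^2.$$
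On the other hand,
$$\rho^2q(x)=2\rho st-\rho^2s^2-\rho^2\xi^2\le t^2-\rho^2\xi^2.$$
As $\|y\|^2\ge t^2$, we obtain
$$\min\{q(y),\|y\|^2\}\ge\rho^2q(x).$$
The same holds with the indices exchanged. Since $P_{Y_1}z_1=z_1$ and $q(z_1)=1$, induction proves the lower bound.

For the last assertion, it suffices to consider unit vectors $x\perp z_1$ and $y\perp z_2$. Then $B(x,y)$ is the determinant of the matrix of inner products of the orthonormal pairs $(z_1,x)$ and $(z_2,y)$. This matrix is a compression of $P_{X_2}P_{X_1}$, so its singular values are bounded by the two largest singular values of that operator. ∎

**THEOREM 4.** *Assume that $u_h$ is nondegenerate and Condition G holds. Then*
$$\mathcal E_n=\rho^{n-1},\qquad n\ge1,$$
*and the schedule $V_1,V_2,V_1,\dots$ attains this value. If also $\mathcal C\cap(L_1\cup L_2)=\emptyset$, there is a single $u^0\ne u_h$ such that*
$$\|u^n-u_h\|\ge\rho^{n-1}\|u^0-u_h\|$$
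*for all $n\ge 1$ and all schedules, including those chosen with knowledge of the iterates and of $u_h$.*

**PROOF.** Choose unit vectors $z_i\in V_i^\perp$ with $a(z_1,z_2)=\rho$. An admissible space satisfies $V_i^\perp\subset W^\perp\subset U_i^\perp$. Lemma 3, with $X_i=U_i^\perp$ and $Y_n=W_n^\perp$, gives $\|E_nz_1\|\ge\rho^{n-1}$. For the schedule $V_1,V_2,\dots$, each step after the first multiplies the norm by at most $\rho$. The last assertion follows from Lemma 2 with $u^0=u_h+\eta z_1$. ∎

We now verify Condition G on fine meshes. We say that the noncontact sets *converge* to an open set $D\subset\Omega$ if, as $h\to0$, each compact subset of $D$ eventually contains no node of $\mathcal C$, and each compact subset of $\Omega\setminus\overline D$ eventually contains no node outside $\mathcal C$. For inactive obstacles, $D=\Omega$.

**THEOREM 5.** *Let $\Omega\subset\mathbb R^2$ and $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$. Fix $\Omega_1,\Omega_2$ with $\operatorname{dist}(\Omega\setminus\Omega_1,\Omega\setminus\Omega_2)>0$, and take shape-regular meshes. Assume that the noncontact sets converge to $D$, that $D$ and $D_i=D\cap\Omega_i$ are connected Lipschitz domains, and that $D_i\ne D$ for $i=1,2$. Then Condition G holds for all sufficiently small $h$.*

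**PROOF.** Let $X_i$ be the orthogonal complement of $H_0^1(D_i)$ in $H_0^1(D)$. The projection $Q_i$ onto $X_i$ is harmonic replacement in $D_i$. Take a smooth $\chi$ equal to $0$ near the closure of $\Omega\setminus\Omega_1$ and to $1$ near the closure of $\Omega\setminus\Omega_2$. For $x\in X_1$ and $y\in X_2$ we have $a(x,\chi y)=a((1-\chi)x,y)=0$. Hence
$$a(x,y)=a(\chi x,y)-a(x,\chi y)=\int_\Omega\nabla\chi\cdot(x\nabla y-y\nabla x). \tag{4}$$
By Rellich's theorem, the last integral is continuous along weakly convergent sequences of pairs $(x,y)$. So $T=Q_1Q_2$ is compact. Let $s_1\ge s_2\ge\cdots$ be its singular values. It suffices to prove
$$\limsup_{h\to0}\sigma_j\le s_j\quad(j=1,2),\qquad\liminf_{h\to0}\rho\ge s_1,\qquad s_1>s_2. \tag{5}$$

Weak limits of elements of $H$ vanish outside $D$ and so lie in $H_0^1(D)$. Likewise, weak limits of elements of $V_i\cap H$ lie in $H_0^1(D_i)$. The nodal interpolants $I_hw$ of a function $w\in C_c^\infty(D)$ converge to $w$ and eventually lie in $H$. If $w\in C_c^\infty(D_i)$, they eventually lie in $U_i\cap H$. In particular, weak limits of elements of $U_i^\perp$ lie in $X_i$.

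Let $x_h\in U_1^\perp$ and $y_h\in U_2^\perp$ be unit vectors. For small $h$ we have $I_h(\chi y_h)\in U_1\cap H$ and $x_h-I_h(\chi x_h)\in U_2\cap H$. The elementwise interpolation estimate gives $\|\chi v-I_h(\chi v)\|\le Ch\|v\|$ for $v\in V^h$. Thus (4) holds for $x_h,y_h$ up to $O(h)$, and $a(x_h,y_h)$ passes to weak limits.

Fix $j$ and a subsequence along which $\sigma_j$ has a positive limit. After a further extraction, the weak limits of the first $j$ pairs of singular vectors define contractions $B_i:\mathbb R^j\to X_i$ with
$$B_1^*TB_2=\operatorname{diag}(\lim\sigma_1,\dots,\lim\sigma_j).$$
This proves the first part of (5).

For $x\in X_i$, put $w_h=P_{V_i\cap H}x$. Its weak limit points are orthogonal to $x$, so $\|w_h\|^2=a(x,w_h)\to0$. Hence $P_Hx-w_h\in V_i^\perp$ converges strongly to $x$. Applying this to a leading pair of singular vectors of $T$ proves the second part.

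For the third part, let $w\ge0$. The function $Q_2w$ is nonnegative and harmonic in $D_2$, so it is either zero or strictly positive there. In the first case $Tw=0$. In the second case $Tw$ is continuous and strictly positive in $D$, because $D\setminus D_1\subset D_2$ and $D_1$ is connected and Lipschitz. The second case occurs when $w$ is smooth and positive at a point of $D\cap\partial D_2$. So the spectral radius $s_1^2$ of $T$ is positive.

The Krein–Rutman theorem [15, Theorem 19.2] states that if a compact operator preserves a closed cone with dense span and has positive spectral radius, then that radius is an eigenvalue of the adjoint with a positive eigenfunctional. Let $\ell\ne0$ be such a functional for $T$. If $Tx=s_1^2x$, then
$$2\min(Tx^+,Tx^-)=T|x|-s_1^2|x|,$$
and $\ell$ annihilates this function. If $Tx^+$ and $Tx^-$ were both nonzero, their minimum would dominate a small multiple of the modulus of any test function. This would force $\ell=0$. So one of them vanishes, and $x$ has one sign. The eigenspace therefore contains no nonzero function of mean zero, and it is one-dimensional. Thus $s_1>s_2$. ∎

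## 4. ADDITIVE ALGORITHM WITH MANY SUBDOMAINS

Now take $m$ subdomains and fixed weights $\omega_i>0$ with sum one. The next algorithm contains AGSA1 and AGSA2 of [6].

**Algorithm P.**

Step 1. Take $u^0\in K^h$ and set $n:=1$.

Step 2. Choose $W_{n,i}$ admissible for $\Omega_i$, for $i=1,\dots,m$.

Step 3. Set $u^n=\sum_i\omega_i\mathcal S(W_{n,i},u^{n-1})$, increase $n$ by one, and return to Step 2.

By Lemma 2, step $n$ acts on small errors in $H$ as $A_n=\sum_i\omega_iQ(W_{n,i})$. Let $\kappa$ be the largest eigenvalue of $\sum_i\omega_iQ(V_i)$, with unit eigenvector $z$. Let $\tau_1\ge\tau_2$ be the two largest eigenvalues of $\sum_i\omega_iQ(U_i)$.

**THEOREM 6.** *If $\kappa>0$ and $\tau_1\tau_2\le\kappa^2$, then*
$$\|A_n\cdots A_1z\|\ge\kappa^n$$
*for all $n$ and all choices in Step 2. The choice $W_{n,i}=V_i$ gives $\|A_n\cdots A_1\|=\kappa^n$. For $m=2$, in the setting of Theorem 5, the hypothesis holds for all small $h$.*

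**PROOF.** Give $H^m$ the inner product $\sum_i\omega_ia(x_i,y_i)$. Let $X_1$ be the diagonal, and let $X_2=\prod_iU_i^\perp$. Projection onto $X_1$ is weighted averaging. Hence the two largest singular values of $P_{X_2}P_{X_1}$ are $\sqrt{\tau_1}$ and $\sqrt{\tau_2}$. The unit vectors
$$z_1=(z,\dots,z),\qquad z_2=\kappa^{-1/2}(Q(V_1)z,\dots,Q(V_m)z)$$
have inner product $\sqrt\kappa$. Apply Lemma 3 to $2n+1$ projections, with $Y_{2k-1}=X_1$ and $Y_{2k}=\prod_iW_{k,i}^\perp$. This gives the lower bound. The equality for $W_{n,i}=V_i$ follows from self-adjointness.

For $m=2$, decompose the space into subspaces of dimension at most two that are invariant under two given orthogonal projections $P_1,P_2$. Computing traces and determinants shows that the eigenvalues of $\omega_1P_1+\omega_2P_2$ above $\max_i\omega_i$ are
$$\Phi(s)=\tfrac12\Big(1+\sqrt{1-4\omega_1\omega_2(1-s^2)}\Big),$$
where $s$ runs over the nonzero singular values of $P_2P_1$. Also $\Phi(0)=\max_i\omega_i$. So $\tau_j\le\Phi(\sigma_j)$ and $\kappa=\Phi(\rho)$ for small $h$. Since $\Phi$ is continuous and strictly increasing, (5) gives the last assertion. ∎

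## 5. AN EXAMPLE WITH A SHARP THRESHOLD

We use the geometry of the last example in [6]. Let $\Omega=(0,1)^2$, $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$ and $\mathcal C=\emptyset$. Take the uniform mesh of right triangles with $h=1/N\le1/100$. Let
$$\Omega_1=\Omega\cap\{x<\beta\},\quad\Omega_2=\Omega\cap\{x>\alpha\},\qquad\alpha=\frac{1-\delta}2,\quad\beta=\frac{1+\delta}2,$$
where $x=\alpha$ and $x=\beta$ are mesh lines and $3h\le\delta\le1/2$. Here $\delta\ge3h$ is exactly Condition A. The derivative in (2) is the one-sided horizontal difference quotient. A *matrix Robin condition* is (2) with $\theta$ replaced by a real matrix acting on the values on $\Gamma_i$.

For $1\le k\le d:=N-1$, put
$$\mu_k=\frac2h\operatorname{arsinh}\Big(\sin\frac{k\pi h}2\Big),\qquad F_k(s)=\int_{(1-s)/2}^{(1+s)/2}\mu_k\coth(\mu_kx)\,dx,$$
$$\lambda_k=F_k(\delta+2h),\qquad\rho_k=e^{-\lambda_k}.$$
For $0<\varepsilon\le1/2$, let $n(\varepsilon)$ be the least $n$ with $\mathcal E_n\le\varepsilon$. The positive constants $c,C$ below, and those implied by $\asymp$, are absolute.

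**THEOREM 7.** *In this setting the following statements hold for Algorithm M.*

(i) *If $\delta\ge7h$, then*
$$\mathcal E_n=\rho_1^{n-1},\qquad n(\varepsilon)\asymp\delta^{-1}\log(1/\varepsilon).$$
*For schedules of the form (2) with scalar parameters, possibly varying with $n$, the bound $\|E_n\|\ge\rho_1^{n-1}$ holds for all $\delta\ge3h$.*

(ii) *If $3h\le\delta\le6h$, then*
$$n(\varepsilon)\asymp h^{-1}+\log(1/\varepsilon),$$
*and matrix Robin conditions achieve this order.*

(iii) *If $\delta=jh$ with $3\le j\le6$, then*
$$\lim_{n\to\infty}\mathcal E_n^{1/n}=\bar\rho:=(\rho_1\rho_2\cdots\rho_d)^{1/d}.$$
*As $h\to0$, $\bar\rho\to\exp(-4(j+2)\gamma/\pi)$, where $\gamma=0.9159\ldots$ is Catalan's constant.*

We first collect some elementary facts. The function $\operatorname{arsinh}(\sin t)$ is increasing and concave on $[0,\pi/2]$. Hence $\mu_k$ increases, $\mu_k/k$ decreases, and $k\le\mu_k\le k\pi$. The function $\mu\coth(\mu x)$ increases in $\mu$, is convex in $x$, and lies between $\mu$ and $\mu+1/x$. So $F_k(s)$ increases in $k$ and is convex in $s$, with $F_k(0)=0$. Moreover,
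$$\mu_ks\le F_k(s)\le(\mu_k+5)s,\qquad0\le s\le0.52. \tag{6}$$

Let $v_\xi\in\mathbb R^d$ be the vector of nodal values of $v$ on the line $x=\xi$, written in the orthonormal discrete sine basis. Then
$$\|v\|^2=\sum_\xi\big(v_\xi^\top Av_\xi-2v_\xi^\top v_{\xi+h}\big),\qquad A=\operatorname{diag}(2\cosh\mu_kh). \tag{7}$$
Let $g_k^\xi$ be the normalized Riesz representative of $v\mapsto(v_\xi)_k$. It belongs to the $k$th sine mode, and its profile at the mesh abscissas is a positive multiple of
$$\sinh(\mu_k\min(x,\xi))\,\sinh(\mu_k(1-\max(x,\xi))).$$
Different modes are orthogonal. For $\xi\le\zeta$,
$$a(g_k^\xi,g_k^\zeta)=\left(\frac{\sinh(\mu_k\xi)\sinh(\mu_k(1-\zeta))}{\sinh(\mu_k\zeta)\sinh(\mu_k(1-\xi))}\right)^{1/2}. \tag{8}$$

Let $Z_1,Z_2:\mathbb R^d\to V^h$ be the isometries with columns $g_k^{\beta-h}$ and $g_k^{\alpha+h}$, respectively. The space $U_1^\perp$ is the orthogonal sum of the range of $Z_1$ and the functions vanishing for $x\le\beta-h$. The latter functions lie in $U_2$. The analogous statement holds for $U_2^\perp$. By (8),
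$$Q(U_2)Q(U_1)=Z_2\Sigma Z_1^*,\qquad\Sigma=\operatorname{diag}(\sigma_k),\qquad\sigma_k=e^{-F_k(\delta-2h)}. \tag{9}$$
In the same way, $Q(V_2)Q(V_1)$ has singular values $\rho_k$, with singular vectors $g_k^{\beta+h}$ and $g_k^{\alpha-h}$. In particular, $\rho=\rho_1$.

Put $R=\operatorname{diag}(\rho_k)$. For $W$ admissible for $\Omega_i$, define
$$M(W)=\Sigma^{1/2}Z_i^*Q(W)Z_i\Sigma^{1/2}.$$
Inequalities between symmetric matrices are meant in the sense of quadratic forms.

**LEMMA 8.** *For every schedule, the matrices $M_n=M(W_n)$ satisfy $R\le M_n\le\Sigma$ and*
$$\|M_n\cdots M_1\|\le\|E_n\|\le\|M_{n-1}\cdots M_2\|,\qquad n\ge2. \tag{10}$$
*Conversely, for either subdomain, every symmetric $M$ with $R\le M<\Sigma$ equals $M(W)$ for some admissible $W$. It is also a limit of matrices given by matrix Robin conditions.*

**PROOF.** By symmetry we may take $i=1$. Clearly $M(U_1)=\Sigma$. By (8),
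$$M(V_1)=\operatorname{diag}\big(\sigma_k\,a(g_k^{\beta-h},g_k^{\beta+h})^2\big)=R.$$
The bounds on $M_n$ follow from $Q(V_1)\le Q(W)\le Q(U_1)$.

Since $Q(W)=Q(W)Q(U_i)=Q(U_i)Q(W)$, we may insert (9) or its adjoint between consecutive factors of $E_n$. If step $n$ uses $\Omega_i$, this gives
$$E_n=Q(W_n)Z_i\Sigma^{1/2}\,M_{n-1}\cdots M_2\,\Sigma^{1/2}Z_1^*Q(W_1).$$
Hence also $\Sigma^{1/2}Z_i^*E_nZ_1\Sigma^{1/2}=M_n\cdots M_1$. As $\|\Sigma\|\le1$, (10) follows.

For $w\in V_1$, write $s=w_{\beta-h}$ and $t=w_\beta$. Then $Z_1^*w=\Delta s$ for a positive diagonal matrix $\Delta$. By (7), the minimum of $\|w\|^2$ for given $s,t$ is
$$s^\top Ss+(t-A^{-1}s)^\top A(t-A^{-1}s)$$
for a fixed positive definite matrix $S$. For a real matrix $T$, put
$$W_T=\{w\in V_1:t=Ts\},\qquad S_T=S+(T-A^{-1})^\top A(T-A^{-1}).$$
The formula $\|P_Wv\|^2=\max_{w\in W}(2a(v,w)-\|w\|^2)$ gives
$$M(W_T)=\Sigma-\Sigma^{1/2}\Delta S_T^{-1}\Delta\Sigma^{1/2},\qquad R=\Sigma-\Sigma^{1/2}\Delta S^{-1}\Delta\Sigma^{1/2}.$$
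The matrix $S_T$ takes every symmetric value $\ge S$. Hence $M(W_T)$ takes every value with $R\le M<\Sigma$.

Finally, $I-(1-h)T$ is invertible for a dense set of $T$. For such $T$, put $\theta=(I-T)(I-(1-h)T)^{-1}$. Then $\theta t+(I-\theta)(t-s)/h=0$ is equivalent to $t=Ts$. ∎

A *word* of length $\ell$ is a product of $\ell$ symmetric matrices $M$ with $R\le M<\Sigma$. Every word has norm at most one. A word *realizes* a permutation $\Pi$ if it maps the $k$th coordinate axis onto the $\Pi(k)$th for every $k$. We call a pair $k<l$ *close* if $l\le3k/2$ or $(k,l)=(1,2)$.

**LEMMA 9.** *Let $\delta\le6h$. Any product of disjoint transpositions of close pairs, all of whose indices are at least $k_0$, is realized by a word of length at most $C/(k_0h)$.*

**PROOF.** By convexity,
$$-\log\sigma_l\le\frac{\delta-2h}{\delta+2h}\,\lambda_l\le\frac{\lambda_l}2.$$
For $l>k$ we have $\lambda_l\le(l/k)\lambda_k$, because $\mu_l/\mu_k\le l/k$ and $\coth$ decreases. Also, $\mu_2\le2\mu_1$ and the identity $2\coth2t=(1+\tanh^2t)\coth t$ give $\lambda_2\le(1+\tanh^2\pi)\lambda_1$. Since $\lambda_k\ge5kh$ by (6), every close pair satisfies
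$$\log(\sigma_l/\rho_k)\ge\lambda_k-\lambda_l/2\ge ckh. \tag{11}$$

Next we factor a quarter turn into positive definite matrices, cf. [16]. We have
$$\begin{pmatrix}0&-2\\2&0\end{pmatrix}=\begin{pmatrix}0&-1\\2&3\end{pmatrix}\begin{pmatrix}1&-3\\0&2\end{pmatrix}.$$
Each factor has the form $X\Lambda X^{-1}=(X\Lambda X^\top)(XX^\top)^{-1}$ with $\Lambda=\operatorname{diag}(1,2)$. So there are fixed symmetric positive definite matrices $P_1,\dots,P_4$ whose product is antidiagonal.

By (11), there is a positive integer $p\le C/(k_0h)$ such that, for each given pair $(k,l)$, the matrices
$$\sqrt{\rho_k\sigma_l}\;P_\nu^{1/p},\qquad\nu=1,\dots,4,$$
have their spectra in $(\rho_k,\sigma_l)$. Let $N_\nu$ have these blocks on the given pairs, and let it agree with $R$ on the remaining coordinates. Since $\rho_l\le\rho_k$ and $\sigma_l\le\sigma_k$, we have $R\le N_\nu<\Sigma$. The required word is $N_1^pN_2^pN_3^pN_4^p$. ∎

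Exchanges are cheaper at high frequencies. This lets us move all low frequencies at a total cost of order $1/h$.

**LEMMA 10.** *Let $\delta\le6h$. Some word of length at most $C/h$ realizes a permutation $\Pi$ with $\Pi(k)>d/2$ for all $k\le d/2$.*

**PROOF.** For $\nu\ge0$, let $t_\nu$ be the product of the disjoint transpositions $(k,2k)$ with $2^\nu\le k<2^{\nu+1}$ and $2k\le d$. We claim that $t_\nu$ is realized with length at most $C2^{-\nu}/h$.

For $\nu=0$ this is Lemma 9. For $k\ge2$, put $k'=\lfloor3k/2\rfloor$. The pairs $(k,k')$ and $(k',2k)$ are close, and
$$(k,2k)=(k,k')(k',2k)(k,k').$$
Each index lies in at most three of the triples $\{k,k',2k\}$, so each triple meets at most six others. We can thus split the triples into seven families, each consisting of disjoint triples. Three applications of Lemma 9 to each family prove the claim.

Let $\Pi_0=t_0t_1t_2\cdots$, with the rightmost factor acting first. Summing the lengths shows that $\Pi_0$ and its inverse are realized with length at most $C/h$. The indices split into maximal chains $b,2b,4b,\dots$ with $b$ odd. On each chain, $\Pi_0$ doubles every index except the last, which exceeds $d/2$ and is sent to $b$. Thus $\Pi_0(k)=2k$ for $k\le d/2$, and $\Pi_0^{-1}$ sends every odd index above $d/2$.

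Let $\Pi_1$ exchange $2k-1$ and $2k$ for all $k\le d/2$. These pairs are close, so $\Pi_1$ is also realized with length at most $C/h$. Take $\Pi=\Pi_0^{-1}\Pi_1\Pi_0$. ∎

**PROOF OF THEOREM 7.** (i) We first show that $\sigma_2\le\rho_1$ for $7h\le\delta\le1/2$. By (6), it suffices to prove
$$\mu_2(\delta-2h)-F_1(\delta+2h)\ge0.$$
The left side is concave in $\delta$, so we check the two endpoints. For $h\le1/100$ we have $\mu_2>6.28$. Moreover,
$$F_1(s)\le\log\frac{\sinh(\pi(1+s)/2)}{\sinh(\pi(1-s)/2)},$$
which gives $F_1(0.09)<0.31$ and $F_1(0.52)<2$. At $\delta=7h$, convexity gives $F_1(9h)\le31h<5\mu_2h$. At $\delta=1/2$, we have $F_1(\delta+2h)<2<0.48\mu_2$.

Now use Lemma 3 with $X_i=U_i^\perp$, $z_1=g_1^{\beta+h}$ and $z_2=g_1^{\alpha-h}$. Both vectors belong to the first mode. By (9), the contribution of that mode to $B$ cancels, leaving
$$B(x,y)=\rho_1\sum_{k\ge2}\sigma_k\,(Z_1^*x)_k(Z_2^*y)_k.$$
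So $\sigma_2\le\rho_1$ implies (3), and $\mathcal E_n=\rho_1^{n-1}$ follows as in Theorem 4. By (6), $\lambda_1\asymp\delta$, which gives the order of $n(\varepsilon)$.

For scalar parameters, every $Q(W_n)$ preserves the first mode. On that mode $B=0$, so Lemma 3 applies there for all $\delta\ge3h$.

(ii) Since $\det M_n\ge\det R$, (10) and (6) give
$$\mathcal E_n\ge\bar\rho^{\,n}\ge e^{-26n}. \tag{12}$$
Gao's inequality [11] states that, for orthogonal projections $P_k$ and a unit vector $z$,
$$\|P_n\cdots P_1z\|^2\ge1-4\sum_{k=1}^n\|z-P_kz\|^2.$$
Take $z=(z_1+z_2)/\|z_1+z_2\|$. Each $W_k^\perp$ contains $z_1$ or $z_2$, so
$$\|z-Q(W_k)z\|^2\le(1-\rho_1)/2\le F_1(9h)/2\le31h/2.$$
Thus $\mathcal E_n^2\ge1-62nh$. Together with (12), this proves the lower bound on $n(\varepsilon)$.

For the upper bound, let $X$ be the word of Lemma 10, of length $\ell\le C/h$, and let $p\ge1$. The word $R^pXR^p$ has exactly one nonzero entry in each row and column. The entry in column $k$ has modulus at most $(\rho_k\rho_{\Pi(k)})^p$. At least one of $k$ and $\Pi(k)$ exceeds $d/2$, and $\lambda_l\ge5lh>2$ for $l>d/2$. Hence $\|R^pXR^p\|<e^{-2p}$.

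By Lemma 8, some schedule satisfies
$$\|E_n\|<e^{-2p},\qquad n=\ell+2p+2.$$
The inequality is strict, so by approximation it also holds for some schedule of matrix Robin conditions. Take $p=\lceil\frac12\log(1/\varepsilon)\rceil$.

(iii) The lower bound is (12). All pairs $(k,k+1)$ are close, so by Lemma 9 some word $Y$, of length $\ell'$, realizes a cycle of length $d$. Then $(R^pY)^d$ is a multiple of the identity, with norm $|\det(R^pY)|\le\bar\rho^{\,pd}$. Repeating this word and using Lemma 8, we get
$$\limsup_{n\to\infty}\mathcal E_n^{1/n}\le\bar\rho^{\,p/(p+\ell')}.$$
Let $p\to\infty$. Finally, (6) gives $\lambda_k=(j+2)h\mu_k+O(h)$ uniformly in $k$, and
$$\frac1d\sum_{k=1}^dh\mu_k\longrightarrow\frac4\pi\int_0^{\pi/2}\operatorname{arsinh}(\sin t)\,dt=\frac{4\gamma}\pi.$$
This proves (iii). ∎

Table 1 evaluates these formulas. The classical factor is $e^{-F_1(\delta)}$, by the argument used for (9).

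**Table 1.** Asymptotic factor per step, to leading order as $h\to0$.

| $\delta/h$ | Classical algorithm | Infimum over all schedules |
|---|---|---|
| 3 | $1-10.3h$ | $2.9\cdot10^{-3}$ |
| 4 | $1-13.7h$ | $9.1\cdot10^{-4}$ |
| 5 | $1-17.1h$ | $2.8\cdot10^{-4}$ |
| 6 | $1-20.6h$ | $8.9\cdot10^{-5}$ |
| 7 | $1-24.0h$ | $1-30.8h$ |
| 8 | $1-27.4h$ | $1-34.3h$ |

We draw three conclusions.

(1) In this example, scalar Robin parameters improve the classical worst-case rate by a factor of at most $F_1(\delta+2h)/F_1(\delta)=1+O(h/\delta)$, however they vary from step to step. For $\delta\ge7h$ the same is true of all admissible conditions. Savings that grow without bound as $h\to0$ therefore cannot occur for all data in MGSA1 as defined in [6].

(2) More overlap can make the best schedule slower. Between $6h$ and $7h$, the optimal number of steps changes from the order of the sum of $h^{-1}$ and $\log(1/\varepsilon)$ to the order of their product.

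(3) The fast schedules mark a theoretical limit. They use nonlocal parameter matrices whose spectra are not restricted to $(0,1]$, and their rate is proved only for inactive obstacles. We have not determined the optimum over diagonal parameter matrices for $\delta\le6h$, or for the multiplicative algorithm with more than two subdomains.
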